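# The Time Horizon of Double Robustness for Proximal Survival Curves with an Additive Hazards Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Cui and Tchetgen Tchetgen (2022) proposed a proximal doubly robust (PDR) estimator of counterfactual survival curves, which is root-$n$ consistent when either of two confounding bridge models is correct. We determine how far in time any estimator can have this property. We use their working models with known parameters, and assume uncensored data, second-moment bounds on the weights, and survival curves bounded by a multiple of $e^{-\lambda t}$. Time is scaled by the quadratic coefficient of the outcome bridge.

Either model alone allows a polynomial rate on the whole time axis, and both allow the root-$n$ rate when the additive hazard effect is below $\lambda$. Over their union, we find the minimax sup-norm rate on $[0,\tau]$, up to constants, for every $\tau\ge1$. It changes form at $\tau=\sqrt{(\log n)/2}$ and $\tau=\sqrt{2\log n}$. On the whole axis it is $\exp(-\lambda\sqrt{2\log n})$, slower than every power of $n$. PDR attains this rate under a tail condition on the outcome proxy. If the proxy error is known to be Gaussian and the implied latent hazard is at least $\lambda$, PDR is no longer optimal. The minimax rate is then $\exp[-\{2\sqrt{\lambda c_*}+o(1)\}(\log n)^{3/4}]$, where $c_*$ is a universal constant defined by an obstacle problem. The lower bounds persist with unknown parameters and independent censoring.

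## 1 Introduction

The effect of a treatment on a time-to-event outcome is commonly reported as the difference between two counterfactual survival curves. When all confounders are measured, doubly robust estimators of this difference support inference that is uniform in time (Westling et al., 2024). It helps that a working model for a conditional survival function is bounded and monotone, whether or not it is correct.

Proximal causal inference allows for unmeasured confounders of which two proxies are observed (Miao et al., 2018; Cui et al., 2024). Ying, Cui and Tchetgen Tchetgen (2022), henceforth YCT, brought this framework to survival curves by indexing the outcome bridge function by time. They proposed a proximal inverse probability-weighted (PIPW) estimator and a proximal doubly robust (PDR) estimator. Under regularity conditions, they obtained a root-$n$ Gaussian limit for PDR when either bridge model is correct. Later work treats dependent censoring (Ying, 2024), additive hazards regression (Li et al., 2024), flexible bridge learning (Brahma et al., 2026), and simultaneous bands on a fixed compact interval under weak proxies (Wang et al., 2026). To our knowledge, no lower bound describes how the attainable accuracy depends on the length of the time window.

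The question arises because an outcome bridge is not a survival function. The bridge that YCT derive from an additive hazards model is neither bounded nor monotone. At late times it relies on values of the proxy that are rarely observed.

We show that, for the working models of YCT, this limits every doubly robust procedure. Under exponential tail and moment bounds, Theorem 1 gives the minimax rate over the union of the two models for all windows of at least unit length. On the whole axis no polynomial rate is possible, even when each model separately allows the root-$n$ rate and all working parameters are known. Theorem 2 shows that assuming an exactly Gaussian proxy error, as in the simulation of YCT, improves the rate without making it polynomial. It also identifies the leading constant in the exponent.

Several ideas come from earlier work. That the difficulty of a union is governed by pairs of laws from different components underlies the between-class modulus of Cai and Low (2004). Our two thresholds are those for sums of random exponentials (Ben Arous et al., 2005). The use of convex duality and complex analysis in Theorem 2 follows the approach of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The lower bounds of Balakrishnan et al. (2023) for doubly robust functionals arise from errors in estimated nuisance functions, whereas here both working functions are given.

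Section 2 sets out the models and treats each separately. Section 3 presents the estimators and main theorems. Section 4 relates them to the simulation design of YCT, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

We observe $n$ independent copies of $(T,A,X,Z,W)$. Here $A$ is a binary treatment, $T=T(A)$ is the event time, $X$ contains measured covariates, and $Z$ and $W$ are scalar proxies of an unmeasured confounder $U$. Throughout, $0<P(A=1\mid U,X)<1$ and
$$(Z,A)\perp (W,T(a))\mid U,X,\qquad a=0,1.\tag{1}$$
Write $S_a(t)=P(T(a)>t)$ and $\psi=S_1-S_0$. Let $E_n$ denote the sample average and $\|\cdot\|_\tau$ the supremum norm on $[0,\tau]$, or on $[0,\infty)$ if $\tau=\infty$.

The working bridge functions of YCT, with $h$ in the form derived in their appendix, are
$$Q=q(Z,A,X)=1+\exp\{(-1)^{1-A}(\alpha_0+\alpha_aA+\alpha_zZ+\alpha_xX)\},$$
$$H(t,a)=h(t,W,a,X)=\exp\{-(\beta_0+\beta_aa+\beta_wW+\beta_xX)t-\beta_1t^2\}.$$
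We fix parameter values with $\alpha_z\beta_w\ne0$ and $\beta_1>0$. We choose the time unit, the arm labels and the sign of $Z$ so that $\beta_1=1/2$, $b:=\beta_a\ge0$ and $\alpha_z>0$. Set
$$V=\beta_0+\beta_wW+\beta_xX,\qquad k_t=e^{-tV-t^2/2},\qquad \xi_a=1-1(A=a)Q.$$
Then $H(t,a)=e^{-abt}k_t$ and $|\xi_a|\le Q$.

**Assumption 1 (Tails and Weights).** For given $\lambda>0$ and $K$:

1. $S_a(t)\le Ke^{-\lambda t}$ for all $t\ge0$ and both $a$;
2. $E(Q^2)\le K$, and $E(Q^2\mid V)\le K$ on $\{V<0\}$.

We take $K\ge K_0(\alpha,\lambda)$, a constant large enough to admit the examples in the appendix. Among laws satisfying (1) and Assumption 1, define
$$\mathcal M_q=\{E(\xi_a\mid U,X)=0\text{ for both }a\},$$
$$\mathcal M_h=\{E[H(t,a)\mid U,X]=P(T(a)>t\mid U,X)\text{ for all }t,a\}.$$
These are the latent bridge equations, which YCT deduce from their observed-data equations by completeness. Conversely, they imply the observed-data equations by (1).

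We call a law *complete* if it satisfies all four completeness conditions of YCT. That is, given $(A,X)$, conditional expectation is injective on square-integrable functions from $U$ to $W$, from $U$ to $Z$, from $W$ to $Z$, and from $Z$ to $W$. Our lower bounds use only complete laws, and our upper bounds do not need completeness.

Fix $\gamma\in(0,1/4]$. The minimax error over a class $\mathcal M$ is
$$R_n(\tau;\mathcal M)=\inf\Big\{r:\ \text{some }\hat\psi\text{ has }\sup_{P\in\mathcal M}P(\|\hat\psi-\psi\|_\tau>r)\le\gamma\Big\}.$$
This is the smallest half-width of a fixed-width confidence band with coverage $1-\gamma$ throughout $\mathcal M$. Estimators may use $(\alpha,\beta,\lambda,K)$, so lower bounds also apply when these are unknown. Positive constants $c,C$ may depend on these quantities and on $\gamma$, but never on $n$ or $\tau$.

**Proposition 1.** For $n\ge2$:

1. $R_n(\infty;\mathcal M_q)\le Cn^{-1/2}$.
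2. $R_n(\infty;\mathcal M_h)\le Cn^{-1/2}$ if $b<\lambda$, and $R_n(\infty;\mathcal M_h)\le Cn^{-\lambda/(\lambda+b)}\sqrt{\log n}$ otherwise.

An analyst who knows which model is correct can therefore estimate the entire curve at a polynomial rate.

## 3 Minimax Estimation and Inference

The estimators of YCT can be written as
$$\hat S_a^{\rm PIPW}(t)=E_n[1(A=a)Q\,1(T>t)],\qquad \hat S_a^{\rm PDR}(t)=\hat S_a^{\rm PIPW}(t)+E_n[\xi_aH(t,a)],$$
with contrasts $\hat\psi_{\rm PIPW}$ and $\hat\psi_{\rm PDR}$. Put $t_n=\sqrt{2\log n}$ and
$$r_n(\tau)=\begin{cases}n^{-1/2}\exp(\tau^2/2-\lambda\tau),&0\le\tau\le t_n/2,\\ \exp\{-(t_n-\tau)^2/2-\lambda\tau\},&t_n/2\le\tau\le t_n,\\ \exp(-\lambda t_n),&t_n\le\tau\le\infty.\end{cases}$$

Our bound for PDR uses the proxy tail condition
$$E(k_t)\le Ke^{-\lambda t}\quad\text{for all }t\ge0.\tag{2}$$
It holds under $\mathcal M_h$, where $E(k_t)=S_0(t)$, but may fail under $\mathcal M_q$. To cover that case, let
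$$F=\sup_{t\le\tau}k_t,\qquad \Gamma=n^{-1}\Big(\sum_{i=1}^nF_i^2\Big)^{1/2}.$$
The *guarded estimator* equals PDR if $\Gamma\le Mr_n(\tau)$ and PIPW otherwise, where $M$ is a sufficiently large constant.

### 3.1 Censoring

We state the theorems for uncensored data. The lower bounds remain valid under censoring that is independent of all other variables, because such data can be simulated from uncensored data.

In the upper bounds of Theorems 1 and 2, the outcome enters only through the PIPW term. Suppose a censoring time $T_c$ is independent of $T$ given $(A,X,Z,W)$, with a known conditional survival function $G$ that is positive on the window. Replace $1(T>t)$ by $I(t)=1(T\wedge T_c>t)/G(t)$. Both upper bounds then hold if $E(Q^2\|I\|_\tau^2)\le K$, since Lemma 1 still gives (5) below.

### 3.2 Theorems and Inferences

**Theorem 1.** Let $n\ge2$ and $1\le\tau\le\infty$.

1. We have
$$c\,r_n(\tau)\le R_n(\tau;\mathcal M_q\cup\mathcal M_h)\le C\,r_n(\tau).$$
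The guarded estimator attains the upper bound. The lower bound holds even among complete laws.
2. At every law in $\mathcal M_q\cup\mathcal M_h$ satisfying (2), $E\|\hat\psi_{\rm PDR}-\psi\|_\tau\le Cr_n(\tau)$.

Thus root-$n$ doubly robust estimation on $[0,\tau_n]$ is possible if and only if $\tau_n$ stays bounded. For $b<\lambda$, each model alone allows the root-$n$ rate with $\tau_n=\infty$.

The lower bound perturbs the tail of the proxy, so one might hope to remove it by specifying the measurement error. Let $\mathcal G$ consist of the laws under which
$$V=\Lambda+N,\qquad \Lambda=\Lambda(U,X)\ge\lambda,\qquad N\sim\text{Normal}(0,1)\text{ independent of }(U,X).$$
Then $E(k_t\mid U,X)=e^{-t\Lambda}$, so (2) holds. Within $\mathcal G$, the model $\mathcal M_h$ says that $T(a)$ has constant conditional hazard $\Lambda+ab$.

Let $v_*$ be the largest subharmonic function on $\{\operatorname{Re}s>0\}$ satisfying
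$$v_*(s)\le\min\{0,(|s|^2-1)/2\}.\tag{3}$$
Lemma 3 shows that $c_*=-\lim_{x\to\infty}xv_*(x)$ exists and that $2/(3\pi)\le c_*\le1/3$.

**Theorem 2.** As $n\to\infty$,
$$R_n\big(\infty;(\mathcal M_q\cup\mathcal M_h)\cap\mathcal G\big)=\exp\Big[-\big\{2\sqrt{\lambda c_*}+o(1)\big\}(\log n)^{3/4}\Big].$$
The lower bound holds even among complete laws in which both proxies follow normal linear models.

The upper bound replaces $k_t$ by an approximate bridge with controlled variance, obtained from a convex feasibility problem. The next result shows that this improves on PDR. It also extends the rate for PDR to estimated parameters.

**Proposition 2.**

1. There is a fixed complete law in $\mathcal M_q\cap\mathcal M_h\cap\mathcal G$ at which
$$\|\hat\psi_{\rm PDR}-\psi\|_\infty=\exp[-\{\lambda+o_p(1)\}\sqrt{2\log n}].$$
2. Fix a law satisfying (2) with $X$ bounded. Let $\bar Q$ be the supremum of $q+|\partial q/\partial\alpha|$ over a neighborhood of $\alpha$. Suppose that $E\bar Q<\infty$ and that $E(\bar Q\mid V)$ is bounded on $\{V<0\}$. Substituting $(\hat\alpha,\hat\beta)=(\alpha,\beta)+O_p(n^{-1/2})$ then changes $\hat\psi_{\rm PDR}$ by $O_p(n^{-1/2})$, uniformly on $[0,\infty)$.

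The lower bounds also limit tests of the causal null, including the supremum test of YCT.

**Corollary 1.** Let $b=0$, $n\ge2$ and $\tau\ge1$. There are complete laws $P_h\in\mathcal M_h$, with $T(1)=T(0)$, and $P_q\in\mathcal M_q$, with $\|\psi\|_\tau\ge cr_n(\tau)$, such that every test of level $\gamma$ at $P_h$ has power at most $\gamma+1/4$ at $P_q$.

## 4 The Simulation Design of YCT

YCT simulate the hazard $0.1+0.6A+0.25X+0.5U$ with $X,U\ge0$. Their proxy $W$ has slope $0.65$ in $U$ and normal error with standard deviation $0.5$. This design has the form $\mathcal G$ after time is multiplied by $0.25/0.65\approx0.385$, which gives $\lambda=0.26$ and $b=1.56$.

Their latest evaluation time, $0.75$, corresponds to $\tau\approx0.29$. There $e^{\tau^2/2}\approx1.04$, so our results are consistent with the nearly identical performance they report for PIPW and PDR. In their time units, the horizon $t_n$ is about $10.1$ for $n=2000$ and only $13.7$ for $n=10^6$.

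## 5 Discussion

For the additive hazards bridge, the root-$n$ theory of YCT cannot be extended to growing windows by any procedure that is valid under both models. Under (2), their PDR estimator is already rate optimal. Under Gaussian proxy error it can be improved, but only to the rate in Theorem 2.

These are worst-case results, and the loss occurs at late times. They do not conflict with a root-$n$ limit on a fixed window. We have not found a closed form for $c_*$, and the guarded estimator and the estimator of Theorem 2 both use $\lambda$. Adaptation to $\lambda$ and other families of bridge functions are left open.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

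Brahma, D., Meng, R., Carin, L. and Henao, R. (2026). Flexible doubly robust proximal causal inference for censored outcomes. arXiv:2610.20893.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. J. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Li, K. et al. (2024). Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

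Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119.

Ying, A. (2024). Proximal survival analysis to handle dependent right censoring. *J. R. Stat. Soc. B* 86.

Ying, A., Cui, Y. and Tchetgen Tchetgen, E. J. (2022). Proximal causal inference for marginal counterfactual survival curves. arXiv:2204.13144.

## Appendix A: Auxiliary Lemmas

For a right-continuous function $y$ on the window, let $\|y\|_{\rm v}$ be $|y(0)|$ plus its total variation. A nonnegative unimodal function has $\|y\|_{\rm v}\le2\sup y$. The following maximal inequality is standard.

**Lemma 1.** For independent right-continuous processes $Y_i$,
$$E\Big\|\sum_i(Y_i-EY_i)\Big\|_\tau\le4\Big(\sum_iE\|Y_i\|_{\rm v}^2\Big)^{1/2}.$$

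*Proof.* By symmetrization, the left side is at most $2E\|\sum e_iY_i\|_\tau$, where the $e_i$ are independent random signs. Given the paths, the Jordan decomposition writes $Y_i(t)$ as $\|Y_i\|_{\rm v}$ times an average of functions $\pm1(s_i\le t)$. Move these averages outside the norm by Jensen's inequality, and order the $s_i$. The supremum is then bounded by a maximum of partial sums. By Doob's inequality, its conditional mean is at most $2(\sum\|Y_i\|_{\rm v}^2)^{1/2}$. ∎

**Lemma 2.** Let $\tau\ge1$ and $r=r_n(\tau)$. Then $r\ge cn^{-1/2}$. Under (2) and Assumption 1(2), there is an event $\mathcal D$, determined by $V$, such that
$$E(Q^2F^21_{\mathcal D})\le Cnr^2,\qquad E(QF1_{\mathcal D^c})\le Cr.$$

*Proof.* Put $\sigma=\tau\wedge t_n$. On $[0,t_n]$, the derivative of $\log r_n(t)$ is $\min(t,t_n-t)-\lambda$. It is at least $-\lambda$ everywhere, and at least $1$ outside a set of length $2(1+\lambda)$. Hence
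$$r_n(t)\le Ce^{-(\sigma-t)}r,\qquad 0\le t\le\sigma.\tag{4}$$
Taking $t=0$ gives the first claim.

For $t\le t_n$, set $k_t'=k_t1(-V\le t_n-\lambda)$. For $t>t_n$, set $k_t'=0$. Let $k_t''=k_t-k_t'$. For $t\le t_n$ and $s=\min(2t,t_n)$,
$$(k_t')^2\le k_s\,e^{(2t-s)(t_n-\lambda)+s^2/2-t^2},\qquad k_t''\le k_{t_n}e^{-(t_n-t)(t_n-\lambda)+(t_n^2-t^2)/2}.$$
Taking expectations and using (2) gives
$$E(k_t')^2\le Knr_n(t)^2,\qquad Ek_t''\le Ke^{-\lambda t-(t_n-t)^2/2}\le Kr_n(t).$$
For $t>t_n$, (2) gives $Ek_t''\le Ke^{-\lambda t}$.

Since $k_t=e^{V^2/2}e^{-(t+V)^2/2}$ and $\tau\ge1$, we have $F\le1+k_\tau+2\int_0^\tau k_t\,dt$, with $k_\infty=0$. Also $F=1$ when $V\ge0$. Thus $F\le F'+F''$, where
$$F'=1+1(V<0)\Big(k_\tau'+2\int_0^\tau k_t'\,dt\Big),\qquad F''=1(V<0)\Big(k_\tau''+2\int_0^\tau k_t''\,dt\Big).$$
Minkowski's inequality, (4) and Assumption 1(2) give $E(QF')^2\le Cnr^2$ and $E(QF'')\le Cr$. Take $\mathcal D=\{F'\ge F''\}$. ∎

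**Lemma 3.** The function $v_*$ and the limit $c_*$ exist, and $2/(3\pi)\le c_*\le1/3$. Put $v_L(s)=Lv_*(s/\sqrt L)$. As $L\to\infty$,
$$\sup_{t>0}\{v_L(t)-\lambda t\}=-\{2\sqrt{\lambda c_*}+o(1)\}L^{3/4}.$$
The same asymptotic value is attained at any $t=(c_*/\lambda)^{1/2}L^{3/4}+O(1)$.

*Proof.* We first exhibit one function satisfying (3). The map $\omega(s)=\sqrt{s^2+1}-s$ sends the half-plane into the right half of the unit disc, with $s=(\omega^{-1}-\omega)/2$. Write $\omega=re^{i\theta}$ and $d=(r^{-1}-r)/2$. Then
$$1-|s|^2=\cos^2\theta-d^2\le(1-d^2)\cos\theta\le\tfrac43r\cos\theta.$$
The last step is trivial for $d>1$. For $d\le1$ it follows from $(1-d^2)/r\le(1-d^2)(1+d+d^2/2)\le4/3$. So $v_0=-\frac23\operatorname{Re}\omega$ satisfies (3).

Take the supremum of all subharmonic functions satisfying (3). Its upper semicontinuous regularization is subharmonic and still satisfies (3), so $v_*$ exists. Poisson modification shows that $v_*$ is harmonic where $|s|>1$.

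Since $v_0\le v_*\le0$, the function $v_*$ tends to zero at infinity and at each $iy$ with $|y|>1$. Schwarz reflection gives $v_*(s)=-c_*\operatorname{Re}(1/s)+O(|s|^{-2})$. Comparison with $v_0$ gives $c_*\le1/3$. The maximum principle in the half-plane gives
$$v_*(x)\le-\frac1{2\pi}\int_{-1}^1\frac{x(1-y^2)}{x^2+y^2}\,dy,\qquad x>0.$$
Hence $c_*\ge2/(3\pi)$ and $v_*(x)\le-c/(1+x)$.

It follows that $v_L(t)\le-cL^{7/8}$ for $t\le L^{5/8}$. Uniformly for $t\ge L^{5/8}$, we have $v_L(t)=-\{c_*+o(1)\}L^{3/2}/t$. Maximizing over $t$ finishes the proof. ∎

## Appendix B: Proofs

### B.1 Proposition 1

Let $m_a(t)=E[1(A=a)Q1(T>t)]$. By Lemma 1,
$$E\|\hat S_a^{\rm PIPW}-m_a\|_\tau\le8\sqrt{K/n}.\tag{5}$$
By (1),
$$S_a(t)-m_a(t)=E\big[E(\xi_a\mid U,X)\,P(T(a)>t\mid U,X)\big].\tag{6}$$
This vanishes under $\mathcal M_q$, so Markov's inequality proves part 1.

Under $\mathcal M_h$, we have $S_1(t)=e^{-bt}S_0(t)\le Ke^{-(\lambda+b)t}$, and $E_n[1(T>t)e^{bAt}]$ is unbiased for $S_0(t)$. On $[0,s]$, each summand has variation norm at most $2e^{bA(T\wedge s)}$, and
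$$Ee^{2bA(T\wedge s)}\le1+2bK\int_0^se^{(b-\lambda)t}\,dt.$$
If $b<\lambda$, apply Lemma 1 with $s=\infty$. Otherwise apply it with $s=(\log n)/(\lambda+b)$, and estimate both curves by zero after $s$. ∎

### B.2 Theorem 1: Upper Bounds

Suppose (2) holds. Under either model, (1) shows that (6) equals $E[\xi_aH(t,a)]$. Also $\|\xi_aH(\cdot,a)\|_{\rm v}\le2QF$. Use Lemma 1 on $\mathcal D$ and the triangle inequality on $\mathcal D^c$. By Lemma 2,
$$E\|(E_n-E)[\xi_aH(\cdot,a)]\|_\tau\le8\{E(Q^2F^21_{\mathcal D})/n\}^{1/2}+2E(QF1_{\mathcal D^c})\le Cr_n(\tau).$$
With (5), this proves part 2.

Since $Q\ge1$, the same split gives $E\Gamma\le Cr_n(\tau)$. Under $\mathcal M_h$, the guarded estimator therefore equals PDR with probability at least $1-\gamma/2$, once $M$ is large.

Under $\mathcal M_q$ we have $E(\xi_a\mid V)=0$, whether or not (2) holds. Apply Lemma 1 conditionally on $V_1,\dots,V_n$, recalling that $F=1$ when $V\ge0$:
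$$E\big[\|E_n[\xi_aH(\cdot,a)]\|_\tau\mid V_1,\dots,V_n\big]\le8\sqrt K\,\Gamma+\frac8n\Big\{\sum_iE(Q_i^2\mid V_i)\Big\}^{1/2}.$$
The augmentation is used only when $\Gamma\le Mr_n(\tau)$. Hence the guarded estimator has expected error at most $Cr_n(\tau)$ under $\mathcal M_q$. Markov's inequality gives the upper bound in part 1. ∎

### B.3 A Common Design for the Lower Bounds

We use Le Cam's two-point method. If two $n$-sample laws are within total variation distance $1/4$, then $R_n$ is at least half the distance between their curves $\psi$. The total variation distance is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$, where $\chi^2$ is the divergence for one observation.

In all examples $X=0$, so specifying $V$ specifies $W$. The three blocks $(A,Z)$, $V$ and $(T(0),T(1))$ are independent given $U$. Put
$$\Omega=4e^{2\lambda\alpha_z},\qquad \zeta=-\alpha_z-\alpha_a/\alpha_z,$$
and define $z_0$ by $\alpha_0+\alpha_zz_0-\alpha_z^2/2=-\log\Omega$. For $0<\eta\le1$, let
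$$Z\mid U,A\sim\text{Normal}(z_0+\zeta A-\eta U,\,1).$$
The normal moment generating function gives $E(Q\mid U=u,A=a)=1/\pi_a(u)$, where
$$1/\pi_1(u)=1+\Omega^{-1}e^{-\alpha_z\eta u},\qquad 1/\pi_0(u)=1+\Omega e^{\alpha_z\eta u}.\tag{7}$$
Note that $\pi_0+\pi_1=1$. The treatment bridge is therefore correct whenever $P(A=a\mid U)=\pi_a(U)$. For any propensity score and $U\ge0$,
$$E(Q^2\mid U,A)\le C(\alpha,\lambda)e^{2\alpha_zU}.\tag{8}$$

The *reference mechanism* at $U=u$ has propensity $\pi_a(u)$, proxy $V\sim\text{Normal}(\lambda+u,1)$, and exponential $T(a)$ with rate $\lambda+ab+u$. It satisfies both bridge equations.

Suppose $U$ has a density on an interval and both proxies have these normal laws. Then the law is complete for any positive propensity score. Indeed, Gaussian convolution is injective on finite signed measures, which gives the two conditions on functions of $U$. If $E[g(V)\mid Z,A=a]=0$, it follows that $E[g(V)\mid U]=0$. Completeness of the normal location family then gives $g=0$ almost everywhere. The argument for functions of $Z$ is the same.

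### B.4 Theorem 1: Lower Bound, and Corollary 1

**Construction.** Take $\eta=1$ and a small $c_0\in(0,1)$. Set
$$\sigma=\tau\wedge t_n,\qquad x=\min(2\sigma,t_n),\qquad \epsilon=c_0n^{-1/2}e^{x^2/4}\le c_0,$$
$$\kappa=\frac{\lambda}{4+4\lambda},\qquad p=\kappa e^{-x^2/2},\qquad \ell(t)=e^{-(t-x)^2/2}-e^{-x^2/2}.$$
For $|\theta|\le1$, define a law for $V$ and a function of $t$ by
$$\mu^\theta=\{1-p(1+\theta)\}\,\text{Normal}(\lambda,1)+p(1+\theta)\,\delta_{\lambda-x},$$
$$G_a^\theta(t)=e^{-(\lambda+ab)t}\{1+\kappa(1+\theta)\ell(t)\}.$$
Direct integration gives $\int H(t,a)\,d\mu^\theta=G_a^\theta(t)$. We have $\ell(0)=0$ and $|\ell|,|\ell'|\le1$. So $G_a^\theta$ is a survival function, and its density lies between $\lambda/2$ and $C$ times $e^{-(\lambda+ab)t}$.

Let $U$ have mass $1/4$ at each of $u_1=0$ and $u_{-1}=\iota\in(0,1)$, with the remaining mass uniform on $[0,1]$. Away from the atoms, both laws use the reference mechanism. Put $d=\frac12\min_{a}\min_{u\in[0,1]}\pi_a(u)$ and $d_a=(2a-1)d$. At the atom $u_s$, $s=\pm1$, both laws draw $V$ from $\mu^{s\epsilon}$, and they differ as follows:

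- Under $P_h$, the propensity is $\pi_a(u_s)+sd_a$, and $T(a)$ has survival function $G_a^{s\epsilon}$.
- Under $P_q$, the propensity is $\pi_a(u_s)$, and $T(a)$ has survival function $G_a^{\theta_a}$, where $\theta_a=\epsilon d_a/\pi_a(0)$.

Both laws have $S_a(t)\le2e^{-\lambda t}$, and (8) gives Assumption 1(2). Thus $P_h\in\mathcal M_h$ and $P_q\in\mathcal M_q$.

**Completeness.** Injectivity from $U$ to $Z$ is unchanged from B.3. Suppose a signed mixture of the laws of $V\mid U$ vanishes. Its absolutely continuous part forces the nonatomic mixing measure to vanish. The weights $\nu_s$ on the two atoms then satisfy
$$\sum_s\nu_s\{1-p(1+s\epsilon)\}=\sum_s\nu_s\,p(1+s\epsilon)=0,$$
so both are zero. The other two conditions follow as in B.3. For a function of $V$, its value at $\lambda-x$ is forced to vanish by conditioning on an atom of $U$.

**Distance.** First take the limit $\iota=0$ in the observed-data laws. Identify $G_a^\theta$ with its distribution, and write $\mu^\theta=\mu^0+\theta\dot\mu$ and $G_a^\theta=G_a^0+\theta\dot G_a$. In arm $a$, both atoms give the same law of $Z$. Under $P_q$, their contribution to the law of $(V,T)$ is $\frac12\pi_a(0)\,\mu^0\otimes G_a^{\theta_a}$. Summing over $s$ shows that their contribution under $P_h$ differs from this by
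$$\tfrac12\epsilon\,\dot\mu\otimes\{d_aG_a^0+\epsilon\pi_a(0)\dot G_a\}.$$
By the density bounds on $G_a^\theta$,
$$\chi^2\le C\epsilon^2\int\Big(\frac{d\dot\mu}{d\mu^0}\Big)^2d\mu^0=\frac{C\epsilon^2p}{1-p}\le\frac{Cc_0^2}n.$$
For small $c_0$, the $n$-sample total variation distance is at most $1/8$. The observed laws are continuous in $\iota$ in total variation. The distance is therefore at most $1/4$ for some $\iota>0$.

**Separation.** For every $\iota$,
$$\psi_{P_q}(\sigma)-\psi_{P_h}(\sigma)=\tfrac12\kappa\,\ell(\sigma)e^{-\lambda\sigma}(\theta_1e^{-b\sigma}-\theta_0).$$
Here $\theta_1>0$ and $-\theta_0\ge\epsilon d$. Since $x\ge\sigma\ge1$, we have $\ell(\sigma)\ge(1-e^{-1/2})e^{-(x-\sigma)^2/2}$. Finally,
$$\epsilon\, e^{-(x-\sigma)^2/2-\lambda\sigma}=c_0r_n(\tau).$$
This proves the lower bound. When $b=0$, we may take $T(1)=T(0)$ under $P_h$, which proves Corollary 1. ∎

### B.5 Theorem 2: Upper Bound

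Fix $\epsilon\in(0,1)$, and take $n$ large enough that $L=(1-\epsilon)\log n\ge1$. Let $\phi$ be the standard normal density, and put
$$w(v)=\frac{e^{v_-^2/4}}{1+v_-},\qquad v_-=\max(-v,0),\qquad \Delta_t=4\sqrt L\,e^{v_L(t)}.$$

**An approximate bridge.** We claim that for each $t>0$ there is a continuous, compactly supported $j_t$ with
$$|j_t|\le\Delta_te^{L/2}w,\qquad \sup_{u\ge0}|(j_t*\phi)(u)-e^{-tu}|\le2\Delta_t.\tag{9}$$

Let $\mathcal C\subset C_0[0,\infty)$ be the convex set of functions $j*\phi+e$, where $j$ is continuous and compactly supported, $|j|\le e^{L/2}w$, and $\sup|e|\le1$. Its support function at a finite signed measure $\nu$ is
$$\|\nu\|+e^{L/2}\int|\nu*\phi|\,w.$$
Suppose this is at most one, and let $D(s)=\int e^{-su}\nu(du)$. For $s=x+iy$ with $x>0$, we have $|D(s)|\le1$ and
$$|D(s)|e^{(x^2-y^2)/2}=\Big|\int e^{-sv}(\nu*\phi)(v)\,dv\Big|\le e^{-L/2}\sup_{z\ge0}(1+z)e^{xz-z^2/4}\le2(1+x)e^{x^2-L/2}.$$
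Consequently $\log\{|D(s)|/(4\sqrt L)\}\le\min\{0,(|s|^2-L)/2\}$. By maximality of $v_*$, we get $|D(t)|\le\Delta_t$. The Hahn–Banach theorem now places $u\mapsto e^{-tu}/\Delta_t$ in the closure of $\mathcal C$, which proves (9).

Set $J_t=e^{-\lambda t}j_t(V-\lambda)$. Since $Ew(u+N)^2\le2$ for $u\ge0$, every law in $\mathcal G$ satisfies
$$|E(J_t\mid U,X)-e^{-t\Lambda}|\le2e^{-\lambda t}\Delta_t,\qquad E(J_t^2\mid U,X)\le32Le^L.\tag{10}$$

**The estimator.** On $[0,1]$ use PDR, whose expected error is $O(n^{-1/2})$. After time $\log n$ use zero, with error $O(n^{-\lambda})$. In between, use
$$\hat S_a(t)=\hat S_a^{\rm PIPW}(t)+e^{-abt}E_n(\xi_aJ_{t'}),$$
where $t'$ is the point nearest to $t$ in a grid on $[1,\log n]$ of mesh $n^{-\epsilon/4}$.

Under either model, (6) equals $e^{-abt}E(\xi_ae^{-t\Lambda})$. Besides (5), there are three sources of error.

- Discretization contributes $O(n^{-\epsilon/4})$, because $|e^{-t\Lambda}-e^{-t'\Lambda}|\le|t-t'|$ for $t,t'\ge1$.
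- By (1) and (10), each $E_n(\xi_aJ_{t'})$ has variance at most $CLn^{-\epsilon}$. Summing over the grid bounds the expected maximal deviation by $Cn^{-3\epsilon/8}\log n$.
- By (1) and (10), the remaining bias is at most $2\sqrt K\sup_te^{-\lambda t}\Delta_t$.

By Lemma 3, the last bound equals $\exp[-\{2\sqrt{\lambda c_*}+o(1)\}L^{3/4}]$ and dominates the others. Apply Markov's inequality, and then let $\epsilon\downarrow0$. ∎

### B.6 Theorem 2: Lower Bound

Fix $\epsilon\in(0,1]$. Constants in this subsection may depend on $\epsilon$, except for the one in (8). Set
$$L=(1+\epsilon)^3\log n,\qquad \eta=\sqrt\epsilon,\qquad \kappa=2\alpha_z+2,\qquad m=\kappa+\alpha_z+1,$$
$$t_*=(c_*/\lambda)^{1/2}L^{3/4},\qquad s_0=t_*+m+1.$$

**The perturbation.** We use the one-point case of the theorem of Ohsawa and Takegoshi (1987). If $\varphi$ is subharmonic on the unit disc and finite at $z_*$, then there is a holomorphic $f$ on the disc with $f(z_*)=e^{\varphi(z_*)}$ and $\int|f|^2e^{-2\varphi}\le C$. The integral is with respect to area, and $C$ is an absolute constant.

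Apply this to $v_L$, transported to the disc by $z=(s-1)/(s+1)$, at the image of $s_0$. Then $f_1(s)=f(z)/(s+1)^2$ satisfies
$$f_1(s_0)=\frac{e^{v_L(s_0)}}{(1+s_0)^2},\qquad \int_{\operatorname{Re}s>0}|f_1|^2e^{-2v_L}\le C.$$
The submean inequality on unit discs and (3) give
$$|f_1(s)|\le C\min\big[1,e^{\{(|s|+1)^2-L\}/2}\big],\qquad \operatorname{Re}s\ge1.$$
Averaging $f_1(s)$ with $\overline{f_1(\bar s)}$ preserves this bound and the value at $s_0$. We may thus assume that $f_1$ is real on the real axis.

For a small constant $c_1>0$, let $D(s)=c_1f_1(s+m+1)/(s+m+1)^2$. Then
$$|D(s)|\le\frac{Cc_1}{(1+|s|)^2}\min\big[1,e^{\{(|s|+m+2)^2-L\}/2}\big],\qquad \operatorname{Re}s\ge-m,\tag{11}$$
and by Lemma 3,
$$e^{-\lambda t_*}D(t_*)=\exp[-\{2\sqrt{\lambda c_*}+o(1)\}L^{3/4}].\tag{12}$$
Define
$$\delta(u)=\frac1{2\pi}\int D(x+iy)e^{(x+iy)u}\,dy.$$
This function is real and does not depend on the choice of $x\ge-m$. Letting $x\to\infty$ shows that it vanishes for $u<0$. Taking $x=-m$ gives $|\delta(u)|\le Cc_1e^{-mu}$. By Fourier inversion, its Laplace transform is $D$ on $\operatorname{Re}s>-m$.

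**The two laws.** Let $U$ have density $g(u)=\kappa e^{-\kappa u}$ on $[0,\infty)$, and let $V=\lambda+U+N$. Write $e_a(t\mid u)$ for the exponential density with rate $\lambda+ab+u$. Put
$$\theta_a(u)=\frac{(2a-1)\delta(u)}{g(u)\pi_a(u)},\qquad\text{so that}\qquad|\theta_a(u)|\le Cc_1e^{-u}.$$

- Under $P_h$, the propensity is $\pi_a(1+\theta_a)$, and $T(a)$ has density $e_a$.
- Under $P_q$, the propensity is $\pi_a$, and $T(a)$ has density $(1+\theta_a)e_a-\theta_a1_{[0,1]}$.

The two propensities under $P_h$ sum to one, and $e_a(t\mid u)\ge\lambda e^{-\lambda-b-u}$ for $t\le1$. For small $c_1$, both laws are therefore valid and satisfy $S_a(t)\le2e^{-\lambda t}$.

For $v<0$, the likelihood $\phi(v-\lambda-u)$ decreases in $u$. Hence $E(e^{2\alpha_zU}\mid V=v)\le Ee^{2\alpha_zU}=\kappa/2$, and (8) gives Assumption 1(2). Thus $P_h\in\mathcal M_h\cap\mathcal G$ and $P_q\in\mathcal M_q\cap\mathcal G$. Both laws are complete by B.3.

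**Distance.** Let $\rho=\sqrt{1+\eta^2}$. In each arm, a translation and rotation of $(V,Z)$ turns their conditional density given $U=u$ into $\phi(r-\rho u)\phi(r')$. Define
$$B(r)=\int_0^\infty\delta(u)\phi(r-\rho u)\,du,\qquad B_0(r)=\int_0^\infty e^{-mu}\phi(r-\rho u)\,du.$$
The observed densities differ by $(2a-1)1_{[0,1]}(t)B(r)\phi(r')$. For $t\le1$, the density under $P_h$ is at least $cB_0(r)\phi(r')$. Hence $\chi^2\le C\int B^2/B_0$.

Restricting the integral to $\rho u\in[r,r+1]$, or to $\rho u\le1/(1+|r|)$, gives
$$B_0(r)\ge ce^{-mr/\rho}\quad(r\ge0),\qquad B_0(r)\ge\frac{ce^{-r^2/2}}{1+|r|}\quad(r<0).$$

To bound $B$, put $\vartheta=(1+\epsilon)^{-1/2}<1$. In (11), use the inequalities
$$\min(1,y)\le y^{1/(1+\epsilon)^2},\qquad (\rho|s|+m+2)^2\le(1+\epsilon)^{3/2}|s|^2+C.$$
They give
$$|D(\rho s)|\le C(1+|s|)^{-2}n^{-(1+\epsilon)/2}e^{\vartheta|s|^2/2}.$$
The two-sided Laplace transform of $B$ is $D(\rho s)e^{s^2/2}$. Inverting it on any line $\operatorname{Re}s=x>-m/\rho$ yields
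$$|B(r)|\le Cn^{-(1+\epsilon)/2}\exp\{xr+(1+\vartheta)x^2/2\}.$$
Take $x=-3m/(4\rho)$ for $r\ge0$, and $x=-r/(1+\vartheta)$ for $r<0$. Since $1/(1+\vartheta)>1/2$, we obtain $\chi^2\le Cn^{-1-\epsilon}$. The $n$-sample total variation distance therefore tends to zero.

**Separation.** Put $d=\alpha_z\eta$. By (7), for $t\ge1$,
$$\psi_{P_q}(t)-\psi_{P_h}(t)=e^{-\lambda t}\big\{\Omega D(t-d)+(1+e^{-bt})D(t)+\Omega^{-1}e^{-bt}D(t+d)\big\}.$$
Let $\bar t$ maximize $e^{-\lambda t}|D(t)|$ over $t\ge1$. At $t=\bar t+d$, the expression in braces has absolute value at least
$$(\Omega-3e^{2\lambda d})|D(\bar t)|\ge|D(\bar t)|.$$
Hence, for large $n$,
$$\|\psi_{P_q}-\psi_{P_h}\|_\infty\ge e^{-\lambda\alpha_z}e^{-\lambda t_*}D(t_*).$$
Combine this with (12) and the two-point bound, and then let $\epsilon\downarrow0$. ∎

### B.7 Proposition 2

**Part 1.** Use the reference mechanism with $\eta=1$ and $U$ uniform on $[0,1]$. Theorem 1 gives the upper bound.

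For the lower bound, fix $\epsilon\in(0,1)$. Let $i$ be the control unit with the smallest $V$, and put $Y=-V_i$. Since
$$nP(A=0,\ U\le\epsilon,\ -N>t_n-\epsilon)\to\infty,$$
we have $Y\ge t_n-\lambda-2\epsilon$ with probability tending to one.

Condition on all variables except $Z_i$. Then $\hat\psi_{\rm PDR}(Y)$ is affine in $Q_i$. On the preceding event, its slope is at least $(e^{Y^2/2}-1)/n\ge ce^{-(\lambda+2\epsilon)t_n}$ for large $n$. The conditional density of $Q_i-1$ is lognormal and is bounded uniformly in $U_i\in[0,1]$. Therefore
$$P\big(|\hat\psi_{\rm PDR}(Y)-\psi(Y)|\le e^{-(\lambda+3\epsilon)t_n}\big)\to0.$$

**Part 2.** Now let $Y=\max(-V,0)$. Markov's inequality and (2), with $t=y+\lambda$, give $P(Y>y)\le Ke^{-(y+\lambda)^2/2}$. Thus $\max_iY_i=O_p(\sqrt{\log n})$ and
$$E[\bar Q(1+Y)^2e^{Y^2/2}]<\infty.$$

Put $d=|\hat\beta-\beta|$ and $p_t=t^2+t(1+|V|)$. Since $X$ is bounded, $|\log\hat H-\log H|\le Cdp_t$. It follows that $|\hat H-H|\le Cdp_te^{Cdp_t}k_t$.

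For $V\ge0$ and small $d$, this is at most $Cd$, uniformly in $t$. For $V<0$, we have
$$p_t\le3(t-Y)^2+4(1+Y)^2,\qquad k_t=e^{Y^2/2-(t-Y)^2/2}.$$
Because $d\max_i(1+Y_i)^2\to0$ in probability, with probability tending to one every unit satisfies
$$\sup_t|\hat H-H|\le Cd(1+Y)^2e^{Y^2/2}.$$
With probability tending to one, also $|\hat Q-Q|\le|\hat\alpha-\alpha|\bar Q$. The change in PDR is then at most
$$C(|\hat\alpha-\alpha|+d)\,E_n[\bar Q(1+Y)^2e^{Y^2/2}]=O_p(n^{-1/2}).\qquad∎$$
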